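# THE OPTIMAL TRADE-OFF BETWEEN STABILITY AND DISCRIMINABILITY IN GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) is certified to be stable to relative perturbations of the graph when its filters have small integral Lipschitz constants. Such filters cannot resolve neighboring large eigenvalues, and Gama, Ribeiro and Bruna argued that nonlinearities restore this ability by moving energy to small eigenvalues. We determine how much can be restored. For any two graph signals, consider the largest separation attained by GNNs of arbitrary depth and width whose filter constants sum to at most $B$. We prove that it equals the value of a convex program, up to an arbitrarily small additive error and a rescaling of $B$ that depends only on that error. For two-tap filters the program is semidefinite. We then show that the proposed mechanism fails on almost all regular graphs: for fixed $B$, no GNN separates the two highest-frequency eigenvectors by a nonvanishing margin, even if it is designed after the graph is drawn.

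## 1. Introduction

Measurements collected on a network are naturally described as signals on the nodes of a graph. The graph enters their processing through a graph shift operator (GSO), such as the adjacency matrix or the Laplacian. Graph filters are polynomials in the GSO, and GNNs alternate these filters with nonlinearities that act on each node separately.

Since the graph is seldom known exactly, the output should depend mildly on it. Gama, Ribeiro and Bruna [1, 2] bound the effect of a relative perturbation by a quantity proportional to $CL$, where $L$ is the depth and $C$ is the integral Lipschitz constant of the filters. They also propose penalizing the filters during training to keep $C$ small. A small $C$ prevents a filter from separating the two largest eigenvalues. They argue that a GNN escapes this limitation through frequency mixing, and can therefore be stable and discriminative at once.

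In this paper we find the limit of that argument. We prove that a weighted Laplacian that almost commutes with stable filters is an obstruction for all GNNs (Thm. 1). We then prove that there are no other obstructions, by constructing a GNN whenever none exists (Thm. 2). The constants do not depend on the graph, the depth, the width or the number of taps. Finally, we construct obstructions on locally tree-like regular graphs (Thm. 3). On random regular graphs they show that the two-eigenvector example of [1] cannot be solved with bounded $CL$ (Cor. 1).

The closest earlier work is that of Pfrommer, Gama and Ribeiro [3]. They show that single-layer GNNs can distinguish more pairs of signals than stable filter banks, where a pair is distinguished if the outputs differ by any nonzero amount at small eigenvalues. They do not bound the size of that difference. Gao, Prorok and Isufi [4] compare stability bounds across architectures of different capacity. Doubly stochastic matrices that intertwine two graphs, exactly or approximately, characterize the expressive power of message passing [5, 6], but these results impose no stability constraint. We know of no earlier two-sided estimate of the separation attainable under such a constraint. Our method adapts the adversary bound of quantum query complexity [7], and the construction in Thm. 2 follows the catalyst argument of Belovs and Yolcu [8]. The application uses the theory of Gaussian waves [9, 10].

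Sec. 2 treats graph filters, Sec. 3 characterizes the trade-off for GNNs, and Sec. 4 applies it to regular graphs. Sec. 5 concludes. Proofs are in the appendices.

## 2. Discriminability of Graph Filters

Let $S$ be a real symmetric GSO on $N$ nodes, with spectrum in a nondegenerate compact interval $\mathcal I$. A signal with $F$ features is a matrix $x\in\mathbb R^{N\times F}$. Signals carry the Frobenius norm and operators carry the operator norm. A frequency response $H:\mathcal I\to\mathbb R^{F\times F'}$ acts by

$$\mathbf Hx=\sum_\lambda E_\lambda\, x\,H(\lambda),$$

where the $E_\lambda$ are the spectral projections of $S$. A *filter with $K$ taps* has response $H(\lambda)=\sum_{k<K}H_k\lambda^k$, so that $\mathbf Hx=\sum_kS^kxH_k$. We fix $K\in\{2,3,\dots,\infty\}$, where $K=\infty$ allows all polynomials.

**Definition 1 (Integral Lipschitz constant, after [1]).** The constant $C(H)$ is the least $C$ such that

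$$\tfrac12|\lambda+\mu|\,\|H(\lambda)-H(\mu)\|\le C\,|\lambda-\mu|\qquad\text{for all }\lambda,\mu\in\mathcal I. \tag{1}$$

Consider two inputs $(S,x)$ and $(S',x')$ on $N$ nodes, with both spectra in $\mathcal I$ and $\|x\|=\|x'\|=1$. We process them together as the stacked signal $X=(x;x')$ on the GSO $\bar S=S\oplus S'$. As in [1], outputs are compared modulo permutations. The *margin* of an output $Y=(y;y')$ is

$$\mathsf m(Y)=\min_{P}\|y-Py'\|,$$

where $P$ ranges over permutation matrices. This is the largest gap between the two outputs that a 1-Lipschitz, permutation-invariant readout can detect. One such readout is the norm of the output. For a scalar filter and two eigenvectors, (1) bounds the difference of the output norms by $C(H)$ times the relative gap between the eigenvalues. This is the linear trade-off of [1].

The margin can be expressed through quadratic forms $\mathcal E_M(Y)=\operatorname{tr}(Y^{\mathsf T}MY)$. For a doubly stochastic matrix $\Pi$, set

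$$M_\Pi=\begin{pmatrix}I&-\Pi\\-\Pi^{\mathsf T}&I\end{pmatrix},\qquad\text{so that}\qquad \mathcal E_{M_\Pi}(Y)=\sum_{u,v}\Pi_{uv}\|y_u-y'_v\|^2 .$$

Birkhoff's theorem gives $\mathsf m(Y)^2=\min_\Pi\mathcal E_{M_\Pi}(Y)$. To measure the effect of filters on these forms, write $[M,\mathbf H]Y=M(\mathbf HY)-\mathbf H(MY)$ and define

$$\kappa(M)=\sup\big\{\|[M,\mathbf H]\|:\ C(H)\le1\big\}.$$

The supremum is over $K$-tap filters on $\bar S$ with any numbers of features. Constant responses commute with $M$, and a response with $C(H)\le1$ varies by at most $4$ on $\mathcal I$. Hence $\kappa$ is a finite seminorm. The next lemma estimates it. Aleksandrov and Peller [11] prove such estimates for scalar responses, with a single logarithm.

**Lemma 1 (Commutators with Lipschitz responses).** Let $H$ be a matrix-valued function that is 1-Lipschitz on an interval of length $\ell$. Let it act through a symmetric matrix $T$ with spectrum in that interval. There is a universal $c$ such that, for every square matrix $P$:

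(a) If $T$ has at most $p$ distinct eigenvalues, then $\|[P,\mathbf H]\|\le c\log^2(2p)\,\|[P,T]\|$.

(b) If $\|P\|\le1$ and $\|[P,T]\|\le\zeta$ with $\zeta>0$, then $\|[P,\mathbf H]\|\le c\,\zeta\log^2(2+\ell/\zeta)$.

*Proof.* See Appendix A. ∎

For two taps there is an exact formula. In that case $C(H)=\|H_1\|\max_{\mathcal I}|\lambda|$ and $[M,\mathbf H]Y=[M,\bar S]YH_1$, so

$$\kappa(M)=\|[M,\bar S]\|\big/\max\nolimits_{\mathcal I}|\lambda|\qquad(K=2). \tag{2}$$

## 3. Discriminability of Graph Neural Networks

A GNN computes

$$X_0=X,\qquad X_\ell=\sigma_\ell(\mathbf H_\ell X_{\ell-1}),\qquad \ell=1,\dots,L .$$

Each filter satisfies $\|H_\ell(\lambda)\|\le1$ on $\mathcal I$. Each $\sigma_\ell$ is a 1-Lipschitz map between Euclidean feature spaces, with $\sigma_\ell(0)=0$, applied at every node. This is the normalization of [1] for several features, and it includes entrywise ReLU and $\tanh$. The *stability budget* of the GNN is $\sum_\ell C(H_\ell)$, which is at most the factor $CL$ in [1, Thm. 4]. Define

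$$\Delta(B)=\sup\{\mathsf m(X_L):\ \text{GNNs of any depth and width with budget at most }B\}.$$

The GNN may depend on both inputs.

Nonlinearities cannot increase the norm of a node's features or the distance between the features of two nodes. Accordingly, let $\mathcal B$ be the set of vectors $e_u$ and $e_u-e_v$, $u\ne v$, in $\mathbb R^{2N}$. Let $\mathcal L$ be the convex cone generated by the matrices $bb^{\mathsf T}$, $b\in\mathcal B$. Its elements are weighted Laplacians plus nonnegative diagonals, and their edges need not be edges of the graphs.

**Definition 2 (Certificate).** A *certificate* is a matrix $M\in\mathcal L$ such that $M\succeq M_\Pi$ for some doubly stochastic $\Pi$.

For example, every $M_\Pi$ is a certificate, and so is $2I$.

**Theorem 1 (Obstructions to discriminability).** For every certificate $M$,

$$\Delta(B)\le\sqrt{\mathcal E_M(X)}+2\sqrt{B\,\kappa(M)} . \tag{3}$$

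*Proof.* See Appendix B. ∎

Thm. 1 lets a single matrix rule out all GNNs within the budget. Searching for that matrix is a convex problem,

$$V(w)^2=\inf\big\{\mathcal E_M(X)+w\,\kappa(M):\ M\text{ a certificate}\big\}. \tag{4}$$

By (2), it is a semidefinite program with $O(N^2)$ variables when $K=2$. Our main result is that its value can be attained.

**Theorem 2 (Optimal trade-off).** For all inputs, all $K$, and all $B,\eta>0$,

$$V(\eta^2B)-\sqrt2\,\eta\ \le\ \Delta(B)\ \le\ V(B/\eta^2)+4\eta^2 . \tag{5}$$

The lower bound is approached by GNNs with $L\max_\ell C(H_\ell)\le B$.

*Proof.* See Appendix C. ∎

At any fixed accuracy, Thm. 2 determines the budget that a pair of signals requires up to a constant factor. If $V(w)=m$, then budget $w/\eta^2$ suffices to approach margin $m-\sqrt2\eta$, while budget $\eta^2w$ cannot give more than $m+4\eta^2$. The last sentence of the theorem shows that (5) also holds when the budget is defined as $CL$.

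The proofs apply to a linear readout $\|r^{\mathsf T}Y\|$ with $0<\|r\|^2\le2$ after replacing $M_\Pi$ by $rr^{\mathsf T}$. This covers normalized sum pooling and single-node readouts like the one in the experiments of [1]. The construction uses general 1-Lipschitz maps at the nodes. These can be approximated on compact sets by norm-constrained networks with biases and entrywise activations [12, 13], which involve no graph shifts and use no budget.

## 4. Frequency Mixing on Regular Graphs

From now on $S=S'$, $K=\infty$, and $\mathcal I$ is the smallest interval containing the spectrum. Fewer taps or a larger interval can only decrease $\Delta$.

On cycles, the mechanism of [1] works. Let $S$ be the Laplacian of an odd cycle, and regard the tones $e^{2\pi\mathrm iau/N}/\sqrt N$ as two-feature signals. The frequencies $a=(N-1)/2$ and $a=(N-3)/2$ belong to the two largest distinct eigenvalues, which differ by $O(N^{-2})$. The 1-Lipschitz map $z\mapsto z^2/(2|z|)$, a phase harmonic [14], sends them to tones of norm $1/2$ with frequencies $-1$ and $-3$. These have eigenvalues $\lambda_0$ and $(9+o(1))\lambda_0$. The response $(\lambda-\lambda_0)/(\lambda+\lambda_0)$ satisfies (1) with $C=1$. Approximating it in $C^1$ by polynomials gives $\Delta(1)\ge2/5-o(1)$.

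Typical graphs of degree $d\ge3$ behave differently. Put $q=d-1$. For $|\alpha|\le2\sqrt q$, the *Gaussian wave* with eigenvalue $\alpha$ is the unique centered, unit-variance, automorphism-invariant Gaussian field $\psi$ on the $d$-regular tree such that $\sum_{v\sim u}\psi_v=\alpha\psi_u$. Its covariance at distance $r$ has absolute value at most $(1+r)q^{-r/2}$; see the formula in [10, Sec. 1.1].

Unit signals $x\in\mathbb R^N$ on a sequence of $d$-regular graphs *converge to* $\psi$ if, for each radius, the ball around a uniformly random node, marked by $\sqrt Nx$, converges in law to the ball in the tree marked by $\psi$. Such signals exist for every such $\alpha$ on every locally tree-like sequence [9, Sec. 3].

**Theorem 3 (Limits of frequency mixing).** Fix $d\ge3$ and $B>0$. On a sequence of $d$-regular graphs with adjacency matrices $A$, let $x$ and $x'$ converge to Gaussian waves with eigenvalues $\alpha$ and $\alpha'$. Put $\gamma=|\alpha-\alpha'|$.

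(a) If $S=A$ and $\alpha=\alpha'\ne0$, then $\Delta(B)\to0$.

(b) If $S=dI-A$ and its second smallest eigenvalue is at least a fixed $a>0$, then

$$\tanh\frac{B\gamma}{2d}\le\liminf_{N\to\infty}\Delta(B)\le\limsup_{N\to\infty}\Delta(B)\le c_{d,a}\Big(B\gamma\log^2\big(2+\tfrac1\gamma\big)\Big)^{1/4}.$$

The right side is read as $0$ when $\gamma=0$. A single linear filter suffices for the lower bound.

*Proof.* See Appendices D and E. ∎

By part (b), a linear filter reaches a fixed margin below $1$ with budget $O(1/\gamma)$, and every GNN needs budget $\Omega\big(1/(\gamma\log^2(1/\gamma))\big)$ as $\gamma\to0$. Depth, width and nonlinearities together save at most a squared logarithm. In part (a), the spectrum of the GSO accumulates at zero, where stable filters can be arbitrarily selective. The margin vanishes nonetheless.

**Corollary 1 (Highest frequencies of a random regular graph).** Fix $d\ge3$ and $B>0$. Let $x,x'$ be unit eigenvectors for the two largest Laplacian eigenvalues of a uniformly random $d$-regular graph on $N$ nodes. Whether the GSO is the adjacency matrix or the Laplacian, $\Delta(B)\to0$ in probability.

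*Proof.* See Appendix E. ∎

These eigenvectors are orthogonal, and with high probability a filter with no budget constraint separates them with margin $1$. Within a fixed budget, every GNN maps them to outputs that agree, up to a vanishing error, after relabeling the nodes.

## 5. Conclusions

We characterized, by one convex program, how well GNNs can discriminate two signals under the stability certificate of [1]. The benefit of frequency mixing depends on the graph. It resolves the two highest frequencies of an odd cycle at constant cost, and it fails to do so on almost every regular graph of fixed degree $d\geq3$.

Our results concern the layerwise budget. They do not exclude networks that are stable only through interactions between layers. We also leave open the sharp dependence on very small margins and the rate in Thm. 3(a).

## Appendix A. Proof of Lemma 1

(a) Let $s$ be a median of the distinct eigenvalues. Subtracting a constant response, assume $H(s)=0$. Split the space into the parts $\lambda>s$ and $\lambda\le s$, and let $D_\pm$ be the restrictions of $|T-s|$ to them. Since $\|H(\lambda)\|\le|\lambda-s|$, the $(+,-)$ block of $[P,\mathbf H]$ has norm at most $\|D_+P_{+-}\|+\|P_{+-}D_-\|$. Moreover,

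$$D_+P_{+-}+P_{+-}D_-=[T,P]_{+-}.$$

In an eigenbasis, $D_+P_{+-}$ is thus the entrywise product of $[T,P]_{+-}$ with $a/(a+b)$, where $a$ and $b$ are the eigenvalues of $D_+$ and $D_-$. We have

$$\frac a{a+b}=\chi+(1-2\chi)\,\phi(\log a-\log b),\qquad\chi=1_{a>b},\quad\phi(u)=\frac1{1+e^{|u|}},$$

with $b=0$ understood as a limit. Entrywise multiplication by $\chi$ is a block triangular truncation and has norm $O(\log2p)$ [15]. The even function $\phi$ is convex and decreases to zero on $[0,\infty)$, so it is positive definite by Pólya's criterion. Its multiplier therefore has norm at most $\phi(0)$.

It follows that the $(+,-)$ block has norm $O(\log2p)\|[P,T]\|$, and so does the $(-,+)$ block. Each diagonal block is an instance of the same problem with at most $\lceil p/2\rceil$ eigenvalues, and together they contribute the larger of their norms. Recursion proves (a).

(b) Round the eigenvalues down to a grid of step $\zeta$ starting at the left endpoint of the interval. This changes $T$ and $\mathbf H$ by at most $\zeta$. The new matrix has at most $1+\ell/\zeta$ distinct eigenvalues, and its commutator with $P$ has norm at most $3\zeta$. Apply (a). ∎

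## Appendix B. Proof of Theorem 1

For $\mu>0$ put $R=(M+\mu^2I)^{1/2}$. The identity $[M,\mathbf H]=R[R,\mathbf H]+[R,\mathbf H]R$ gives

$$[R,\mathbf H]=\int_0^\infty e^{-sR}[M,\mathbf H]e^{-sR}\,ds,\qquad\text{so}\qquad\|[R,\mathbf H]\|\le\frac{C(H)\kappa(M)}{2\mu}.$$

Since $R^2\in\mathcal L$, we have $\|R\sigma_\ell(Y)\|\le\|RY\|$ for every $Y$. Also $\|\mathbf H_\ell\|\le1$ and $\|X_{\ell-1}\|\le\sqrt2$. Hence

$$\|RX_\ell\|\le\|R\mathbf H_\ell X_{\ell-1}\|\le\|RX_{\ell-1}\|+\frac{C(H_\ell)\kappa(M)}{\sqrt2\,\mu}.$$

Summing over the layers and using $R^2\succeq M_\Pi$ gives

$$\mathsf m(X_L)\le\|RX_L\|\le\sqrt{\mathcal E_M(X)}+\sqrt2\,\mu+\frac{B\kappa(M)}{\sqrt2\,\mu}.$$

The infimum over $\mu$ is (3). ∎

## Appendix C. Proof of Theorem 2

By (3) and Cauchy–Schwarz, $\Delta(B)\le\sqrt{1+4\eta^2}\,V(B/\eta^2)$. The certificate $2I$ shows that $V\le2$, and the upper bound follows.

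For the lower bound, put $w=\eta^2B$. We may assume $V(w)>0$. Fix $0<v<V(w)$ and $\epsilon>0$.

**Step 1: changes of the Gram matrix that a filter can make.** Let $\mathcal Q$ be the set of matrices

$$Q=(\mathbf JZ)Z^{\mathsf T}+Z(\mathbf JZ)^{\mathsf T},$$

where $Z$ is a signal on $2N$ nodes with $\|Z\|^2\le w$, and $J$ is a $K$-tap filter with skew-symmetric taps and $C(J)\le1$. This set contains $0$. It is convex, as one sees by taking $J_1\oplus J_2$ and $[\sqrt s\,Z_1,\sqrt{1-s}\,Z_2]$.

Given $H$ with $C(H)\le1$, take $J=\begin{pmatrix}0&H\\-H^{\mathsf T}&0\end{pmatrix}$ and $Z=[Z_1,Z_2]$. Then $C(J)=C(H)$, and for symmetric $M$ we have $\operatorname{tr}(MQ)=2\langle Z_2,[M,\mathbf H]Z_1\rangle$. Optimizing over $H$ and over $\|Z_1\|^2=\|Z_2\|^2=w/2$ gives

$$\sup_{Q\in\mathcal Q}\operatorname{tr}(MQ)\ge w\,\kappa(M). \tag{6}$$

**Step 2: duality.** The function $f(G)=\min_\Pi\operatorname{tr}(M_\Pi G)$ is concave and positively homogeneous, with $f(I)>0$. Thus $\mathcal G=\{G\succeq0:f(G)\ge v^2\}$ is convex and nonempty. We claim that some $G\in\mathcal G$ and $Q\in\mathcal Q$ satisfy

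$$b^{\mathsf T}\big(XX^{\mathsf T}+\epsilon I+Q-G\big)b>0\qquad\text{for all }b\in\mathcal B. \tag{7}$$

Otherwise, the vectors formed by the left sides make up a convex subset of $\mathbb R^{\mathcal B}$ that misses the open positive orthant. A separating functional has nonnegative coefficients $m_b$, not all zero, and is nonpositive on that subset. For $M=\sum_bm_bbb^{\mathsf T}\in\mathcal L$, (6) then yields

$$\mathcal E_M(X)+\epsilon\operatorname{tr}M+w\,\kappa(M)\le\inf_{G\in\mathcal G}\operatorname{tr}(MG).$$

The left side is positive, so we can scale $M$ to make the right side equal to $v^2$. By homogeneity, $\operatorname{tr}(MG)\ge f(G)$ for all $G\succeq0$. The minimax theorem, applied to $\operatorname{tr}((M-M_\Pi)G)$ over doubly stochastic $\Pi$ and trace-one $G\succeq0$, provides $\Pi$ with $M\succeq M_\Pi$. So $M$ is a certificate and $V(w)\le v$, a contradiction. This proves (7).

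**Step 3: the network.** Write $G=YY^{\mathsf T}$, so that $\mathsf m(Y)\ge v$. Let $J,Z$ represent $Q$, and put $Z_0=Z/\sqrt B$. Then $\|Z_0\|\le\eta$. For a large integer $L$, define

$$W_\ell=\Big[\sqrt{1-\tfrac\ell L}\,[X,\sqrt\epsilon I],\ \ \sqrt{\tfrac\ell L}\,Y,\ \ Z_0\Big],\qquad\ell=0,\dots,L .$$

Put $\tau=B/L$ and $j_0=\max_{\mathcal I}\|J\|$. Let $H$ act as the identity on all features except the block of $Z_0$, where it acts as

$$(I+\tau J)/\sqrt{1+\tau^2j_0^2}.$$

This filter has at most $K$ taps and $C(H)\le B/L$. Skew-symmetry gives $\|H\|\le1$ on $\mathcal I$. The filter changes the Gram matrix $Z_0Z_0^{\mathsf T}$ by $Q/L+O(L^{-2})$. Consequently,

$$(\mathbf HW_{\ell-1})(\mathbf HW_{\ell-1})^{\mathsf T}-W_\ell W_\ell^{\mathsf T}=\tfrac1L\big(XX^{\mathsf T}+\epsilon I+Q-G\big)+O(L^{-2}),$$

with a remainder that does not depend on $\ell$.

By (7), for large $L$, every row norm and every distance between rows of $W_\ell$ is at most its counterpart in $\mathbf HW_{\ell-1}$. The map that fixes $0$ and sends each row of $\mathbf HW_{\ell-1}$ to the same row of $W_\ell$ is therefore well defined and 1-Lipschitz. Kirszbraun's theorem extends it to a 1-Lipschitz map $\sigma_\ell$ on the feature space.

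These $L$ layers map $W_0$ to $W_L$. Compose the last nonlinearity with the projection onto the block of $Y$, so that the output on $W_0$ is $Y$.

**Step 4: removing the auxiliary signals.** The actual input is $X$ padded with zeros, and the padding can be absorbed into the first filter. This input is within distance $\sqrt{2N\epsilon+\eta^2}$ of $W_0$. The network is 1-Lipschitz and $\mathsf m$ is $\sqrt2$-Lipschitz. The actual output therefore has margin at least $v-\sqrt2\sqrt{2N\epsilon+\eta^2}$. Let $\epsilon\to0$ and $v\to V(w)$. ∎

## Appendix D. Certificates for Gaussian Waves

Let $\mathsf E_b$ be the spectral projection of $A$ onto $[-b,b]$.

**Lemma 2 (Almost commuting couplings).** In the setting of Thm. 3, for all $t,\epsilon>0$ there are doubly stochastic matrices $\Pi=\Pi_N$ such that, for large $N$,

$$x^{\mathsf T}\Pi x'\ge1-t,\qquad\|[\Pi,A]\|\le2\gamma/t+\epsilon. \tag{8}$$

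If $\alpha\alpha'\ne0$, they also satisfy

$$\lim_{b\to0}\ \limsup_{N\to\infty}\big(\|\mathsf E_b\Pi\|+\|\Pi\mathsf E_b\|\big)=0. \tag{9}$$

*Proof.* Primes denote objects attached to the second wave. Step 1 uses the decomposition of [9, Sec. 4]. The idea of comparing two such spaces through a finite-rank change at each edge goes back to Pytlik and Szwarc [16].

**Step 1: an isometry that depends little on the root.** Let $\mathcal H$ be the closed linear span of the $\psi_u$, and fix a root $o$. Let $\mathcal W_o$ consist of the sums $\sum c_v\psi_v$ over the neighbors $v$ of $o$, with $\sum c_v=0$. For a directed edge $(p,u)$, define $\mathcal W_{pu}$ in the same way, using the neighbors of $u$ other than $p$. Then

$$\mathcal H=\mathbb R\psi_o\oplus\mathcal W_o\oplus\bigoplus_{(p,u)\text{ pointing away from }o}\mathcal W_{pu}.$$

The summands are orthogonal because a zero-sum combination is uncorrelated with $\psi_z$ whenever $z$ is equidistant from its vertices. They span $\mathcal H$ because the eigenvalue equation determines the sum over the children of each vertex. Assign level $0$ to $\psi_o$, level $1$ to $\mathcal W_o$, and level $\operatorname{dist}(o,u)+1$ to $\mathcal W_{pu}$.

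In every space $\mathcal W$, the squared norm is $(1-\varphi)\sum c_v^2$, where $\varphi=(\alpha^2-d)/(dq)<1$ is the covariance at distance two. We obtain a unitary map $U_o:\mathcal H'\to\mathcal H$ by setting, on the summands,

$$\psi'_o\mapsto\psi_o,\qquad\sum c_v\psi'_v\mapsto\sqrt{\tfrac{1-\varphi'}{1-\varphi}}\sum c_v\psi_v .$$

Let $u\sim o$. The orthogonal complement of the plane $\operatorname{span}(\psi'_o,\psi'_u)$ is the sum of $\mathcal W'_{ou}$, $\mathcal W'_{uo}$ and the spaces of all other edges pointing away from $\{o,u\}$. On each of these spaces $U_o=U_u$, and the levels relative to $o$ and $u$ differ by one.

Orient the two planes by the ordered pairs $(\psi_o,\psi_u)$ and $(\psi'_o,\psi'_u)$. We have $d\psi'_u-\alpha'\psi'_o\in\mathcal W'_o$, and $U_o$ sends this vector to a positive multiple of $d\psi_u-\alpha\psi_o$. So $U_o$ restricts to the orientation-preserving isometry between the planes with $\psi'_o\mapsto\psi_o$. Likewise, $U_u$ restricts to the one with $\psi'_u\mapsto\psi_u$. They differ by a rotation through the difference of the angles between the two basis vectors. Since $d^2-4q=(d-2)^2$,

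$$\|U_o-U_u\|\le\big|\arccos(\alpha/d)-\arccos(\alpha'/d)\big|\le\gamma/(d-2).$$

For an integer $\rho\ge1$, let $\Lambda_o$ multiply level $r$ of $\mathcal H'$ by $(1-r/\rho)_+$. The same decomposition gives $\|\Lambda_o-\Lambda_u\|\le1/\rho$, because on the plane both operators lie between $(1-1/\rho)I$ and $I$. Thus $T_o=e^{-t}U_o\Lambda_o$ has finite rank and norm $e^{-t}$, and

$$\|T_o-T_u\|\le e^{-t}\delta,\qquad\delta=\frac\gamma{d-2}+\frac1\rho .$$

**Step 2: a coupling on the tree.** We use second quantization [17, Ch. 4]. For a contraction $T:\mathcal H'\to\mathcal H$, the operator $\Gamma(T):L^2(\psi')\to L^2(\psi)$ acts as $T^{\otimes k}$ on the $k$th Wiener chaos. Both it and its adjoint preserve positivity and fix constants. The operator $\Gamma(T_o)$ is compact, and

$$\|\Gamma(T_o)-\Gamma(T_u)\|\le\max_k\,ke^{-kt}\delta\le\delta/(et).$$

Let $\mathcal F\subset L^2(\psi)$ consist of the functions invariant under the automorphisms that fix $o$. For $f\in\mathcal F$, write $f_u$ for the same function rooted at $u$, and put $\mathcal Af=\sum_{u\sim o}f_u$. Invariance under edge reversals makes $\mathcal A$ self-adjoint on $\mathcal F$.

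The construction of $T_o$ commutes with automorphisms, so $\Gamma(T_o)$ restricts to a map $\Gamma:\mathcal F'\to\mathcal F$. For $f\in\mathcal F'$ and $g\in\mathcal F$, exchanging $o$ and $u$ gives $\langle g,\Gamma(T_o)f_u\rangle=\langle g_u,\Gamma(T_u)f\rangle$. Therefore

$$\langle g,(\mathcal A\Gamma-\Gamma\mathcal A')f\rangle=\sum_{u\sim o}\big\langle g_u,(\Gamma(T_o)-\Gamma(T_u))f\big\rangle .$$

Since $d/(d-2)\le3$, a large $\rho$ gives

$$\|\mathcal A\Gamma-\Gamma\mathcal A'\|<2\gamma/t+\epsilon,\qquad\langle\psi_o,\Gamma\psi'_o\rangle=e^{-t}>1-t. \tag{10}$$

**Step 3: passage to finite graphs.** Round the marks in the ball of radius $\rho$ to a finite grid, and partition the outcomes by the rooted isomorphism class of the rounded ball. Merge the null classes, including balls that are not trees, into a class of positive probability. Let $f_i$ be the indicators of the resulting cells and $\mu_i$ their probabilities. Define $f'_j$ and $\mu'_j$ in the same way. The cell boundaries are null because each mark has a density.

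The ranges of $\Gamma$ and $\Gamma^*$ consist of invariant functions of this ball. As the grids are refined and enlarged, the conditional expectations onto the cells converge strongly to the identity on such functions. By compactness, the compressed operators

$$\tilde\Gamma=\sum_{i,j}p_{ij}\,f_i\,\langle f'_j,\cdot\rangle,\qquad p_{ij}=\frac{\langle f_i,\Gamma f'_j\rangle}{\mu_i\mu'_j}\ge0,$$

converge to $\Gamma$ in norm. Fix a grid for which $\tilde\Gamma$ satisfies both strict inequalities in (10).

The cells also partition the nodes of the finite graph, once using $x$ and once using $x'$. Let $z_i$ and $z'_j$ be their indicator vectors divided by $\sqrt N$. The numbers $p_{ij}\mu_i\mu'_j$ form a coupling of $\mu$ and $\mu'$, and the empirical cell frequencies converge to $\mu$ and $\mu'$. We can therefore choose nonnegative $p^N_{ij}\to p_{ij}$ such that

$$\Pi=\sum_{i,j}p^N_{ij}\,z_iz_j'^{\mathsf T}$$

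is doubly stochastic.

Local convergence gives $z_i^{\mathsf T}A^kz_l\to\langle f_i,\mathcal A^kf_l\rangle$ for every $k$, and likewise with primes. The norm of

$$A\Pi-\Pi A=\sum_{i,j}p^N_{ij}\big((Az_i)z_j'^{\mathsf T}-z_i(Az'_j)^{\mathsf T}\big)$$

is a continuous function of $p^N$ and of the Gram matrices of the two families $\{z_i,Az_i\}$ and $\{z'_j,Az'_j\}$. It thus converges to $\|\mathcal A\tilde\Gamma-\tilde\Gamma\mathcal A'\|$. The marks are bounded in $L^2$, hence uniformly integrable, so $x^{\mathsf T}\Pi x'\to\langle\psi_o,\tilde\Gamma\psi'_o\rangle$. This proves (8).

**Step 4: no energy at eigenvalue zero.** The spectral measure of $z_i$ under $A$ converges weakly to that of $f_i$ under $\mathcal A$, because the moments converge and the supports lie in $[-d,d]$. The same holds for $z'_j$. To prove (9), it therefore suffices to show that $\ker\mathcal A=0$ when $\alpha\ne0$.

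The operator $\mathcal A$ preserves each chaos. On constants it equals $d$. The invariant part of the first chaos is $\mathbb R\psi_o$, since sphere averages of $\psi$ are multiples of $\psi_o$. There $\mathcal A$ equals $\alpha$.

Now let $g\in\mathcal F$ lie in a chaos of order $k\ge2$ and depend on a finite ball. Such functions are dense in the invariant part of that chaos. For $u$ at distance $r$ from $o$, Wick's formula and the covariance bound give

$$\beta_r:=\langle g,g_u\rangle=O\big((1+r)^2q^{-r}\big).$$

Let $P_r$ be the polynomial of degree $r$ that turns the adjacency operator of the tree into summation over the sphere of radius $r$. These polynomials are orthogonal for the spectral measure $\nu$ of the tree, which is the absolutely continuous Kesten–McKay law. Their squared norms are the sphere sizes $n_r=O(q^r)$. Hence $\omega=\sum_r\beta_rP_r$ converges in $L^2(\nu)$, and

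$$\int P_r\,\omega\,d\nu=\beta_rn_r=\langle g,P_r(\mathcal A)g\rangle\qquad\text{for all }r.$$

So $g$ has spectral measure $\omega\,d\nu$, which has no atoms. Thus $g\perp\ker\mathcal A$, and the kernel is trivial. ∎

## Appendix E. Proofs of Theorem 3 and Corollary 1

Apply Thm. 1 to $M_\Pi$. The class of filters is closed under adjoints, so

$$\Delta(B)\le\sqrt{2-2x^{\mathsf T}\Pi x'}+2\Big(B\sup_{C(H)\le1}\|[\Pi,\mathbf H]\|\Big)^{1/2}. \tag{11}$$

**Part (a).** Let $C(H)\le1$ and subtract $H(0)$. By (1), $\|H\|\le2$ and $\|H'(\lambda)\|\le1/|\lambda|$. For $0<b\le1$, let $H^b$ agree with $H$ outside $(-b,b)$ and interpolate linearly inside. Then $H^b$ is $(2/b)$-Lipschitz, while $H-H^b$ is supported in $[-b,b]$ and has norm at most $4$.

A single coupling may fail to commute with $\mathbf H$ at some scales near zero. We average couplings that fail at disjoint scales. Fix $\epsilon>0$ and an integer $m\geq1$, and put $b_1=1$. Given $b_j$, Lemma 2 with $\gamma=0$ and Lemma 1(b) provide a sequence of couplings $\Pi^j$ such that, for large $N$,

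$$x^{\mathsf T}\Pi^jx'\ge1-\epsilon,\qquad\|[\Pi^j,\mathbf H^{b_j}]\|\le\epsilon\quad\text{for all such }H .$$

By (9), choose $b_{j+1}\in(0,b_j)$ with $\|\mathsf E_{b_{j+1}}\Pi^j\|+\|\Pi^j\mathsf E_{b_{j+1}}\|\le\epsilon$ for large $N$. Do this for $j=1,\dots,m$.

Let $D_j$ equal $H-H^{b_j}$ on $b_{j+1}<|\lambda|\le b_j$ and vanish elsewhere. These choices give

$$\|[\Pi^j,\mathbf H]-[\Pi^j,\mathbf D_j]\|\le5\epsilon .$$

The $D_j$ have disjoint supports, so for every signal $y$,

$$\Big\|\sum_j\Pi^j\mathbf D_jy\Big\|\le\sum_j\|\mathbf D_jy\|\le4\sqrt m\,\|y\| .$$

Taking adjoints gives the same bound for $\sum_j\mathbf D_j\Pi^j$. Using $\Pi=\frac1m\sum_j\Pi^j$ in (11), we obtain

$$\limsup\Delta(B)\le\sqrt{2\epsilon}+2\sqrt{B\,(8/\sqrt m+5\epsilon)} .$$

Let $\epsilon\to0$ and $m\to\infty$.

**Part (b).** Both $\Pi$ and $S$ preserve the constants and their orthogonal complement. The commutator $[\Pi,\mathbf H]$ vanishes on the constants. On the complement, the spectrum of $S$ lies in $\mathcal I\cap[a,2d]$, where a response with $C(H)\le1$ is $(1/a)$-Lipschitz.

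Suppose $\gamma>0$ and put $t=\sqrt{B\gamma}\,\log(2+1/\gamma)$. We may assume $t\le1$, since $\Delta\le2$. Apply Lemma 2 with $\epsilon=\gamma/t$, and then Lemma 1(b) with $\zeta=3\gamma/t\ge\gamma$. For large $N$ this gives

$$B\sup_{C(H)\le1}\|[\Pi,\mathbf H]\|\le c_{d,a}\,\frac{B\gamma}{t}\log^2(2+1/\gamma)=c_{d,a}\,t .$$

By (11), $\limsup\Delta(B)=O_{d,a}(\sqrt t)$, as claimed. If $\gamma=0$, apply the same lemmas with arbitrary $t$ and $\epsilon$, and let both tend to zero.

For the lower bound, $Nx_u^2$ at a random node has mean $1$ and converges in law to $\psi_o^2$, which also has mean $1$. It is therefore uniformly integrable, and so $\|Ax-\alpha x\|\to0$. Hence $\|h(S)x\|\to|h(d-\alpha)|$ for every polynomial $h$, and likewise for $x'$. On $[0,2d]$ we have $C(h)\le2d\max|h'|$. Approximate $\tanh\big(B(\lambda-d+\alpha)/(2d)\big)$ in $C^1$ by polynomials, and rescale them slightly so that $|h|\le1$ and $C(h)\le B$. The limiting difference of the output norms approaches $\tanh(B\gamma/(2d))$. ∎

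**Corollary 1.** We use two results on uniformly random $d$-regular graphs.

- By [9, Thms. 1 and 2], with high probability every unit eigenvector orthogonal to the constants, multiplied by $\sqrt N$, has local empirical law within $o(1)$ of $s\psi$, for some Gaussian wave $\psi$ and some $s\in[0,1]$.
- By [10, Thm. 1.1], any fixed number of extreme nontrivial adjacency eigenvalues converge to $\pm2\sqrt q$ with Airy$_1$ fluctuations. In particular, they are simple with high probability. Their eigenvectors, multiplied by $\sqrt N$ and a random sign, converge in law around a fixed node to Gaussian waves of variance one.

The second result and the exchangeability of the nodes give

$$\mathbb E\Big[\frac1N\sum_u\min(1,Nx_u^2)\Big]\to\mathbb E\min(1,\psi_o^2).$$

Since $\mathbb E\min(1,s^2\psi_o^2)$ is strictly increasing in $s$, the scale $s$ in the first result tends to $1$ in probability. The eigenvector equation identifies the eigenvalue of the limiting wave as $-2\sqrt q$. The same holds for $x'$. The Laplacian gap tends in probability to $d-2\sqrt q>0$.

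Every subsequence thus has a further subsequence along which the hypotheses of Thm. 3 hold almost surely, with $\alpha=\alpha'=-2\sqrt q$. Parts (a) and (b) give the claim for the two GSOs. ∎
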